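# WHICH PATTERNS OF CAUSAL INDEPENDENCE AND SHIELDABILITY ARE POSSIBLE?

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Spohn (1980) defined causal independence and shieldability for temporally ordered factors under a strictly indeterministic probability measure. This paper determines exactly how the two relations can be combined on a finite stretch of two-valued factors, when earlier factors are admitted. Beyond three obvious conditions there is just one law, which requires each causal dependence to be carried by a certain tree of direct dependences. Recognizing the possible patterns is NP-complete. The law can fail if one factor has three values. If factors may have any finite number of values, and unconditional stochastic independence is added as a third relation, the valid rules are not even recursively enumerable.

## 1. INTRODUCTION

Spohn (1980) supports his explications of causal independence and shieldability by deriving properties that one would expect of them. He wonders whether his list omits anything, considers transitivity of causal dependence as the only candidate, and rejects it.

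Shieldability has since become familiar as the absence of an arrow in a Bayesian network, and its consequences are known (Geiger and Pearl (1990)). Causal independence, however, is not determined by the network. This suggests a question that I have not seen raised. Suppose we specify which factors depend on which, and which of these dependences are direct. When is there a probability measure that agrees with the specification?

The closest work is that of Geiger and Heckerman (1993). They identify relevance with connectedness for strictly positive distributions of two-valued variables, and I shall use their theorem. Their relevance is symmetric and transitive. Spohn's relation is neither, since each factor is tested against its own past. The difficulty is to find what survives when the past held fixed changes from one factor to the next. What an altered past can do is remove arrows, a phenomenon studied as context-specific independence by Boutilier et al. (1996).

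I shall also consider the third relation of Spohn's title, unconditional stochastic independence, which by itself has a finite axiomatization (Geiger, Paz, and Pearl (1991)). For finite frames with many-valued factors, the three relations together have no effective axiomatization. Undecidability is known for arbitrary conditional independence premises (Li (2023), Kühne and Yashfe (2022)) and for pairs of Bayesian networks (Li (2024)). Those results do not settle the present case. Their proofs use functional dependences, which strict indeterminism forbids, and their premises are not tied to a single time order.

Section 2 fixes the framework. Section 3 arrives at the new law by way of three examples. Section 4 states the theorems and discusses their limits. All proofs are collected in Section 5.

## 2. THE FRAMEWORK

A *frame* consists of a set I of factors, an integer time τ(k) for each factor k, and a probability measure P for their values. Factors may be simultaneous. Throughout, P is *strictly indeterministic*: nonnull events concerning disjoint sets of factors have a nonnull intersection.

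For a factor with finitely many values, I discard those of probability zero. A frame is *finite* if it has finitely many factors, each with finitely many values. Strict indeterminism then says that every combination of values has positive probability.

I write J ⊥ K / L for conditional stochastic independence and J ⊥ K when L is empty. The set of members of J with time at most t is J_{≤t}, and similarly for J_{<t} and J_{=t}. For distinct i, j with τ(j) ≤ τ(i), put [t] = I_{≤t} ∖ {i, j}. Spohn's definitions of shieldability and causal independence are:

(2.1) i ⊥ₛ j iff i ⊥ j / [τ(i)];

(2.2) i ⊥_c j iff i ⊥ j / L for all L with [τ(j)] ⊆ L ⊆ [τ(i)].

Both relations hold if i is earlier than j. In finite frames they hold between disjoint sets just in case they hold between all their members (Spohn (1980), Theorem 3).

Write j ⇝ i if i ⊥_c j fails, and j → i if i ⊥ₛ j fails. Two factors are *linked* if → holds between them in some direction. The *background* B(j) consists of the factors other than j that are not later than j.

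DEFINITION 1. A *stretch* is the set S of all factors in some interval of time. The factors earlier than this interval form its *prehistory*. Its *pattern* is the pair of irreflexive relations (→, ⇝) on S.

The definitions immediately give three conditions:

(P1) If j ⇝ i, then τ(j) ≤ τ(i).

(P2) If j → i, then j ⇝ i.

(P3) On simultaneous factors, → and ⇝ coincide and are symmetric.

The result I need from Geiger and Heckerman (1993, Theorems 8 and 11–13) is this:

(GH) Let W be a finite set of two-valued variables with a strictly positive distribution, and let a, b ∈ W be distinct. Then a ⊥ b / L for all L ⊆ W ∖ {a, b} iff W can be partitioned into two independent sets, one containing a and the other b.

## 3. CONDUITS: EXPLICATION

First, a chain of links need not carry any dependence. Let m, k, j, i follow each other in time, with m and k independent coins. If m shows heads, j is a noisy copy of k and i is a fresh coin. If m shows tails, j is a fresh coin and i is a noisy copy of j. Then k → j → i, but i ⊥_c k. So we should look for a law in the opposite direction, leading from a dependence to something that carries it.

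Second, the carrier need not run forward in time. Take the order j, u, h, i and the links j → h ← u → i. Since (2.2) permits conditioning on h, we usually have j ⇝ i. Accordingly, let a *route* from a to b be a sequence of at least two distinct factors, beginning with a and ending with b, such that successive members are linked and every member k ≠ a satisfies τ(a) < τ(k) ≤ τ(b). An inner member that is later than both its neighbours is a *collider*.

One might now guess that j ⇝ i requires a route from j to i with a ⇝ b for each piece of it that is itself a route from a to b. The third example refutes this. Take the order j, m, a, u, h, i and the links

j → a → h ← u → i, m → h.

Let h be a noisy report on a if m shows heads, and on u if m shows tails. The test of j ⇝ i may condition on h while leaving m unknown. Then a and u become dependent, and so do j and i. But every test of a ⇝ i conditions on m, and this cuts one of the two links at h. Thus j ⇝ i holds and a ⇝ i fails. (Lemma 2 below verifies this for a specific measure.)

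The factor m is late enough to spare the whole route and early enough to interrupt a piece of it. It will turn out that the guess needs no other correction.

DEFINITION 2. A *conduit* from j to i is a route from j to i in which some colliders, possibly none, are given a *switch*. The switch of a collider h is a factor outside the route that is linked to h, is later than j, and is not later than either neighbour of h. Different colliders have different switches.

The links of the route and those from the switches to their colliders form a tree.

DEFINITION 3. A *section* of a conduit is a path in its tree, from a to b say, that is a route and does not contain both route-neighbours of any collider whose switch is in B(a).

The new law is:

(P4) If j ⇝ i and τ(j) < τ(i), there is a conduit from j to i such that a ⇝ b whenever it has a section from a to b.

## 4. CONDUITS: PROPERTIES AND LIMITS

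The main result is that the list is now complete.

THEOREM 1.

(a) In any frame, the pattern of a finite stretch of two-valued factors satisfies (P1)–(P4). The prehistory may be arbitrary.

(b) Let S be a finite set with assigned times. Every pair of irreflexive relations on S satisfying (P1)–(P4) is the pattern of S as a stretch of some finite frame of two-valued factors.

For inferences from independences to an independence, no prehistory is required. Let Σ be a set of statements of the forms b ⊥_c a and b ⊥ₛ a about a finite set I with assigned times. Say that Σ *entails* a statement if the latter holds in every two-valued frame on exactly I that satisfies Σ. For the next theorem, count two factors as linked unless Σ says that the later one (or either one, if they are simultaneous) is shieldable from or causally independent of the other.

THEOREM 2.

(a) For τ(j) < τ(i), Σ entails i ⊥_c j iff every conduit from j to i has a section from some a to some b such that b ⊥_c a belongs to Σ.

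(b) For τ(j) ≤ τ(i), Σ entails i ⊥ₛ j iff i and j are not linked.

Spohn attributes the failure of transitivity to accumulating randomness, which eventually wipes out an influence. Among two-valued factors, noise along a chain is never enough. There must be an earlier common cause, as in my first example.

THEOREM 3. In a finite frame of two-valued factors, let k₀ → k₁ → … → kₙ have strictly increasing times. If kₙ ⊥_c k₀, some factor in B(k₀) is linked to two of k₁, …, kₙ.

This also shows why Theorem 1(b) admits a prehistory. The pattern on k, j, i in the first example is impossible without one.

One may wish for a law simpler than (P4). But unless P = NP, no equivalent condition can be checked in polynomial time.

THEOREM 4. Deciding whether a finite pattern satisfies (P1)–(P4) is NP-complete. Deciding entailment for two-valued frames is coNP-complete. Both claims hold even without simultaneous factors.

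Let me turn to the restriction to two values. A single three-valued factor can defeat (P4). Take the order j, s, b, e, i, where s has the values −1, 0, 1 and the others have the values ±1. Let j be fair, and generate each further factor from one earlier factor by

P(s | j) = (2 + js)/6, E(b | s) = (3s² − 2)/4, E(e | s) = s/2, E(i | b) = b/2.

Since s² is independent of j, we have b ⊥_c j. Given e = 1, however, the probability of s = 0 is 2/7 for j = 1 and 2/5 for j = −1. Hence j ⇝ i. The only conduit from j to i is j, s, b, i, and it has a section from j to b.

For many-valued factors, consider all three of Spohn's relations. A *rule* consists of a finite set I with assigned times, finitely many premises, and one conclusion. Each of these statements has one of the forms J ⊥ K, J ⊥_c K, J ⊥ₛ K, with J, K disjoint subsets of I. The rule is *valid* if it holds in every finite frame on I.

THEOREM 5. The set of valid rules is Π⁰₁-complete, even for rules without simultaneous factors. In particular, no effective calculus derives exactly the valid rules.

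Theorem 5 uses premises of unconditional stochastic independence. I have not determined the laws of ⊥_c and ⊥ₛ alone for many-valued factors, nor whether they are decidable.

## 5. PROOFS

Until the proof of Theorem 5, and except where a prehistory is mentioned, the frame is finite and each factor k has a value x_k = ±1. Let Δ_k f be f at x_k = 1 minus f at x_k = −1. For distinct u, v, let t be the larger of their times, let P_{≤t} be the distribution of I_{≤t}, and put

λ_{uv} = Δ_u Δ_v log P_{≤t}.

Regard this log odds ratio as a function of full assignments. It ignores u, v, and all factors later than t. By (2.1), u and v are linked iff λ_{uv} is not identically zero.

Call a link *live under* a partial assignment x if its λ is nonzero at some extension of x. The *heads* of a link are its later end, or both ends if they are simultaneous. If v is a head of uv and k ∉ {u, v} is not later than v, then Δ_k λ_{uv} = Δ_u λ_{kv}. Hence:

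(5.1) Suppose x does not assign u or v. If λ_{uv}, restricted to extensions of x, depends on k, then k is joined to each head of uv by a link live under x.

The first lemma is essentially (GH) applied to each state of the background.

LEMMA 1. For τ(a) < τ(b), we have a ⇝ b iff there are an assignment x to B(a) and a route from a to b all of whose links are live under x.

*Proof.* Let W consist of a and the factors k with τ(a) < τ(k) ≤ τ(b). By (2.2) and (GH), b ⊥_c a holds iff, for every x, the set W splits into parts W′ ∋ a and W″ ∋ b that are independent given x. So it suffices to show that two complementary parts are independent given x iff no live link joins them.

If they are independent, each log P(W_{≤t} | x) is the sum of a function of W′ and a function of W″. No link between them is then live.

Conversely, suppose no live link joins them, and expand log P(W_{≤t} | x) as a multilinear polynomial. No monomial contains a factor of time t together with a factor from the other part. Thus P(W_{≤t} | x) is a product of functions of W_{<t}, of W′_{≤t}, and of W″_{≤t}. The conditional distribution of W_{=t} given x and W_{<t} is therefore the product of a kernel involving only W′ and a kernel involving only W″. Multiplying over t gives independence. □

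LEMMA 2. For each conduit from j to i on a finite set S, there is a strictly positive distribution on S with these properties:

- Its links are exactly the edges of the conduit's tree.
- It has j ⇝ i.
- If a ⇝ b and τ(a) < τ(b), the conduit has a section from a to b.

*Proof.* Given the earlier factors, let those of time t have probabilities proportional to exp Σ c_{uv} x_u x_v, where the sum is over the links of the route whose heads have time t. Take c_{uv} = 1, except that at a collider h with neighbours u, u′ and switch m,

c_{uh} = (1 + x_m)/2, c_{u′h} = (1 − x_m)/2.

Now log P_{≤t} differs from this exponent by a function of earlier factors. So the links are the edges of the tree, and λ_{uv} = 4c_{uv} along the route.

No switch is in B(j), so the route is live under every assignment to B(j). On the other hand, an assignment to B(a) kills one of the two route links at each collider whose switch is in B(a). Both remaining claims follow from Lemma 1. □

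*Proof of Theorem 1(a).* Only (P4) needs proof. Assume first that the stretch is the whole frame. Let j ⇝ i with τ(j) < τ(i), and fix an assignment x to B(j) as in Lemma 1. From now on all assignments extend x, and "live" without qualification means live under x. Let W consist of j and the factors k with τ(j) < τ(k) ≤ τ(i).

Call two links *compatible on* a set if they are both live under some one assignment to that set. Compatibility passes to subsets. A collider h with neighbours u, u′ on a live route is *divided* if uh and u′h are incompatible on W_{≤t} ∖ {u, u′} for some t ≤ min(τ(u), τ(u′)). Let t(h) be the least such t. It exists because live links are compatible on the empty set.

Give a link uv the cost 3^{min(τ(u), τ(v))}. Choose a live route from j to i of least total cost and, among these, one with the fewest divided colliders.

*Step 1: finding the switches.* Let h be divided and t = t(h). Take an assignment y to W_{<t} ∖ {u, u′} under which uh and u′h are both live. Let Z and Z′ be the sets of assignments to W_{=t} ∖ {u, u′} that, together with y, leave uh and u′h live, respectively.

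These sets are nonempty and disjoint. So there is a coordinate m on which membership in Z and membership in Z′ both depend; otherwise a member of each could be combined into a member of both. Take m as the switch of h.

By the choice of m, there is a full assignment at which λ_{uh} is nonzero and becomes zero when m is changed. There Δ_u λ_{mh} = Δ_m λ_{uh} ≠ 0. Choosing the value of u suitably makes λ_{mh} nonzero without affecting λ_{uh}. The same argument applies to u′. Consequently:

(5.2) On every set, mh is compatible with uh, and mh is compatible with u′h.

*Step 2: the result is a conduit.* Suppose the switch m of h were on the route. The piece between m and h has at least two links. One of them is uh or u′h and costs at least as much as mh. Replacing the piece by mh would give a cheaper live route. So m is outside the route. In particular m ≠ j, and m is later than j.

Suppose two colliders h, h′ had the same switch m. Colliders are not adjacent, so the piece between them has at least two links, and its first and last links each cost at least 3^{τ(m)}. Replace the piece by h, m, h′. The new route is live and costs no more. By (5.2), h and h′ are no longer divided. Moreover, m is not a collider, and all other remaining colliders keep their neighbours. This contradicts the choice of the route.

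*Step 3: every section carries a dependence.* Let σ be a section from a to b. If a = j, Lemma 1 applies at once. Otherwise B(a) = B(j) ∪ A, where A = W_{≤τ(a)} ∖ {a}. We need one assignment to A under which all links of σ are live.

A switch is a leaf of the tree and earlier than its only neighbour, so it can occur in σ only as a. Hence σ without a is a piece of the route, and all its members are later than a.

No k ∈ A has live links to two members h, h′ of this piece. For the part between h and h′ costs at least 3^{τ(a)+1}, whereas h, k, h′ costs at most 2·3^{τ(a)}. Substituting the latter and removing any loops would give a cheaper live route.

Divide the links of σ into groups. The two links at a collider of σ form one group, and each other link forms a group by itself. Two links from different groups have at least two heads between them, and a is not a head. By (5.1) and the last paragraph, each k ∈ A affects the functions λ of at most one group. It therefore suffices to find a suitable assignment to A for each group separately.

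For a single link this is immediate. For a pair containing the link from a switch, it follows from (5.2). There remains a pair uh, u′h of route links. Here τ(a) ≤ min(τ(u), τ(u′)) and A ⊆ W_{≤τ(a)} ∖ {u, u′}. If the links were incompatible on A, then h would be divided with t(h) ≤ τ(a). Its switch cannot be a, since σ contains both u and u′. The switch would thus be in B(a), contrary to Definition 3. Lemma 1 now gives a ⇝ b.

*Step 4: a prehistory.* In the general case, let P_ω be the conditional distribution of the stretch S given its prehistory. Each assignment s to S has positive probability, by strict indeterminism. The event that S takes the values s meets {ω : P_ω(s) = 0} in a null set, so the latter event is null. Thus almost every P_ω is strictly positive.

For i, j ∈ S, each conditioning set in (2.1) and (2.2) consists of the prehistory and a subset of S. The independence in question holds iff its counterpart holds for almost every P_ω. So the pattern of S is the union of those patterns that P_ω has with positive probability. Unions preserve (P4). □

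*Proof of Theorem 1(b).* For each nonsimultaneous pair j ⇝ i, choose a conduit as in (P4) and take its distribution from Lemma 2. For each link uv, take also the distribution proportional to exp(x_u x_v), whose only dependence is between u and v. Add the uniform distribution, so that the list is nonempty. The union of the patterns of these distributions is exactly the given pattern.

Let the prehistory consist of enough independent fair coins to select one of these distributions for S, each with positive probability. By Step 4, the resulting pattern is that union. □

*Proof of Theorem 2.* (a) If a frame satisfies Σ and has j ⇝ i, the conduit provided by (P4) uses only pairs that count as linked, and none of its sections is denied by Σ. Conversely, given such a conduit, Lemma 2 yields a frame that satisfies Σ and has j ⇝ i.

(b) If the pair is not linked, use (P2) and (P3). If it is linked, the distribution proportional to exp(x_i x_j) is a counterexample. □

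*Proof of Theorem 3.* Suppose there is no such factor. By (5.1) with x empty, each member of B(k₀) affects the λ of at most one link of the chain. Some assignment to B(k₀) therefore leaves all these links live, and Lemma 1 gives k₀ ⇝ kₙ. □

*Proof of Theorem 4.* Conduits are certificates that can be checked in polynomial time, which gives the upper bounds. For hardness I adapt the reduction of Gabow, Maheshwari, and Osterweil (1976) for paths avoiding forbidden pairs.

Given a conjunction of n nonempty clauses, take factors s₀, …, sₙ in temporal order. Between s_{t−1} and s_t put a layer containing one factor for each literal of clause t, a factor e_t if t > 1, and a factor f_t if t < n. Make all times distinct. The links are s_{t−1} → k → s_t for each k in layer t.

The *clashes* are the pairs of complementary literals in different layers, the pairs (s₀, e_t), and the pairs (f_t, sₙ). Put a ⇝ b iff a chain of arrows leads from a to b and the pair does not clash. Then (P1)–(P3) hold.

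Every pair a ⇝ b other than (s₀, sₙ) satisfies (P4): cross the intervening layers through the e_t if a ≠ s₀, and through the f_t otherwise. A route from s₀ to sₙ selects one factor from each layer. It has no colliders, and all its forward pieces are sections. It therefore satisfies (P4) iff it selects only literals, no two of them complementary. So (P4) holds iff the formula is satisfiable.

Finally, let Σ assert shieldability for all unlinked pairs and causal independence for all clashes. By Theorem 2, Σ entails sₙ ⊥_c s₀ iff the formula is unsatisfiable. □

*Proof of Theorem 5.* For fixed numbers of values, the existence of a counterexample is decidable by Tarski's theorem on real closed fields. So the invalid rules are recursively enumerable.

For hardness, consider deterministic machines with two counters. An instruction either increments a counter, or tests a counter and decrements it if it is positive. Halting from empty counters is Σ⁰₁-complete (Minsky (1967)). I construct a rule that is valid iff a given machine does not halt. Recording the history of the computation is Bennett's (1973) device. Obtaining a finite counterexample from a halting computation follows the spirit of Gurevich (1966).

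*Step 1: moves.* Take three disjoint rooted directed graphs, with vertex sets H₀, H₁, H₂ and roots o₀, o₁, o₂. The last two are copies of 0 → 1 → 2 → 3 → 1 with root 0. The unique walk of length n from the root represents the counter value n, and its last vertex shows whether n = 0.

H₀ contains the machine's states, with the initial state as root. For each σ = (q, t), where q is a nonhalting state and t ∈ H₁ × H₂, add new vertices and edges q → σ′ → σ″ → q⁺. Here q⁺ is the next state when the counter walks end in t. None of the graphs has a loop or a pair of opposite edges.

A *position* is a triple of walks from the roots, and its *end* is the triple of their last vertices. A *move* x ↦ y is a pair of triples of vertices that differ in just one coordinate r, with an edge from x_r to y_r. It is applied to a position with end x by appending y_r. *Undoing* it is the inverse operation.

For each σ, and each pair t⁺ in which the counter walks can end after the instruction, take the moves

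(q, t) ↦ (σ′, t), (σ′, t⁺) ↦ (σ″, t⁺), (σ″, t⁺) ↦ (q⁺, t⁺).

For an increment add (σ′, t) ↦ (σ′, t⁺). For a decrement add (σ′, t⁺) ↦ (σ′, t), which is to be undone.

These operations simulate the computation, starting from the roots. Let 𝒞 be the set of positions visited. From a member of 𝒞, applying or undoing a move leads only to its predecessor or successor in the simulation. Indeed, the first walk determines which instruction can be undone, the counters change only at σ′, and t⁺ ≠ t whenever they change. So 𝒞 is closed under moves and their undoing. If the machine halts, 𝒞 is finite. Otherwise its first walks are unboundedly long.

*Step 2: the rule.* Number the moves μ = 1, …, M. For the move x ↦ y numbered μ, let a_μ = x_r be the vertex replaced and let Y_μ = {y₀, y₁, y₂}. The factors, in temporal order, are the members of H = H₀ ∪ H₁ ∪ H₂, then z₀, and then u_μ, c_μ, p_μ, b_μ, z_μ for each μ in turn. I identify factors with their values and drop μ where possible.

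The premises are H₀ ⊥ H₁ ∪ H₂ and H₁ ⊥ H₂, together with the following for each μ:

(i) Each of c, p, b, z_μ is shieldable from the set of all earlier factors outside Y ∪ {u}, {c}, {z_{μ−1}, c, p}, {p, b}, respectively.

(ii) u ⊥ {a} ∪ Y and b ⊥ {a, p} ∪ Y.

(iii) z_μ ⊥_c c.

The conclusion is o₀ ⊥ {o₁, o₂, z_M}.

*Step 3: if the machine does not halt, the rule is valid.* Assume the premises. By (i) and the first part of (ii), P(p | a, Y) = P(p | Y). By (i) and the second part, P(z_μ | a, Y, p) = P(z_μ | p). Hence z_μ ⊥ a_μ / Y_μ.

By (i), P(z_μ | B(c), c) depends only on z_{μ−1} and c. By (iii) it does not depend on c. Since all combinations of values occur, it is a function of z_{μ−1} alone. Thus z_μ inherits each statement z_{μ−1} ⊥ a_ν / Y_ν, and we obtain

(5.3) z_M ⊥ a_μ / Y_μ for all μ.

Take functions g_r of o_r and f of z_M, with E g₀ = 0. Transport g_r along a walk by taking successive conditional expectations given its vertices. For a position w, let Φ(w) be the expectation of f times the three transported functions.

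For the move x ↦ y and any function g of a = x_r, (5.3) and the independence of the H_r give

E(g | Y, z_M) = E(g | y_r).

So moves preserve Φ, and Φ is constant on 𝒞.

Transport preserves means and does not increase the maximum norm. By strict positivity, each step also multiplies the difference between a function's maximum and minimum by at most a fixed number below 1. The transported g₀ therefore tends to zero as the first walk grows. Hence E(g₀g₁g₂f) = 0 for all such functions, which is the conclusion.

*Step 4: if the machine halts, a distribution for H and z₀.* In coordinate r, the walks occurring in 𝒞 are initial pieces of one finite walk v_{r,0}, v_{r,1}, …. Introduce a sign ξ_{r,n} = ±1 for each of its places. The factor k ∈ H consists of all ξ_{r,n} with v_{r,n} = k, together with one unused sign. Densities are relative to the uniform distribution, so marginalizing deletes the multilinear monomials that contain a discarded sign.

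For small δ > 0, the density

Q = ∏_r (1 + δ Σ_n ξ_{r,n} ξ_{r,n+1})

is positive. For a triple y of vertices put

F_y = Σ δ^{−n₀−n₁−n₂} ξ_{0,n₀} ξ_{1,n₁} ξ_{2,n₂},

summed over the positions in 𝒞 with end y, where n₀, n₁, n₂ are their lengths. For the move x ↦ y numbered μ, put

D_μ = δ Σ ξ_{r,n} ξ_{r,n+1}, R_μ = D_μ F_y − F_x,

where the sum is over the n with v_{r,n} = x_r and v_{r,n+1} = y_r.

Since 𝒞 is closed under this move and its undoing, the terms of D_μ F_y with n_r = n + 1 add up to F_x. Every other term involves precisely the four factors {a_μ} ∪ Y_μ. Distinct moves have distinct such sets.

Let z₀ = (ζ₀, ρ₀) be a pair of signs, with ρ₀ fair and independent of H and ζ₀. Give H and ζ₀ the density

Q + εζ₀ (Σ_y F_y + Σ_μ R_μ).

Put θ = 1/20. Choose ε > 0 so small that this density is positive and |εF_y| ≤ θ² for all y. Since there are no loops or opposite edges, the marginal density of a_μ, Y_μ, ζ₀ is

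1 + D_μ + εζ₀(F_x + F_y + R_μ) = (1 + D_μ)(1 + εζ₀F_y).

Thus E(ζ₀ | a_μ, Y_μ) = εF_y. The marginal density of the roots and ζ₀ is 1 + εζ₀F_o, where o is the triple of roots. Here F_o ≠ 0, and each of its monomials involves o₀.

*Step 5: the remaining factors.* I construct z_μ = (ζ_μ, ρ_μ) so that E(ζ_μ | H) = 4^{−μ} E(ζ₀ | H), with ρ_μ a fresh fair sign. Suppose this is done for μ − 1, and write (ζ, ρ) for z_{μ−1}. Then g = E(ζ | a, Y) is a function of Y with |g| ≤ θ².

Generate signs u, c, p whose means, given all earlier factors, are respectively

(ζ − g)/2, 8u(θ − g²/θ)/(1 − g²) + 4g/θ, c/4.

All three lie strictly between −1 and 1. Given a and Y, the sign u has mean 0 and uζ has mean (1 − g²)/2. Hence u ⊥ {a} ∪ Y. It follows also that p has conditional mean g/θ and pζ has conditional mean θ. So both ζ − θp and p(ζ − θp) have conditional mean 0, that is,

(5.4) E(ζ | a, Y, p) = θp.

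Put K(s, s′) = (2 + ss′)/4, so that P(p | c) = Σ_w K(c, w)K(w, p). Given all earlier factors, draw two independent signs: w with probability K(c, w)K(w, p)/P(p | c), and β with mean (ζ − θp)/2. Set b = (β, wρ). Finally, give ζ_μ the conditional mean β/2 + θp/4. All these kernels are strictly positive, and they satisfy (i).

By (5.4), β is fair given a, Y, p. The sign wρ is fair and independent of a, Y, p, β, since ρ has not been used elsewhere. This completes (ii).

For (iii) there are four conditioning sets to check. We have

E(ζ_μ | B(c), c, p) = (ζ − θp)/4 + θp/4 = ζ/4.

This settles B(c) and B(c) ∪ {p}, and it maintains the induction. The set B(c) ∪ {p, b} is covered by (i). Given B(c) and b, the sign w is known, and the joint distribution of c and p is proportional to

P(c | B(c)) K(c, w) · K(w, p) P(β | ζ, p).

So c and p are independent given B(c) ∪ {b}. Since z_μ is generated from p and b, it too is independent of c given this set.

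All premises therefore hold. But the roots and ζ_M have the density 1 + 4^{−M} εζ_M F_o, so the conclusion fails. □
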